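# Representer Theorems for Bayesian Bridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical bridge estimate with concavity parameter $0<\alpha<1$ has at most $r$ nonzero coefficients, where $r$ is the rank of the $n\times p$ design matrix $X$. We prove counterparts of this fact for the whole Bayesian bridge posterior with fixed $\alpha\in(0,1)$. They hold for every design, every data set, and every likelihood that depends on $\beta$ only through $X\beta$, provided the posterior is proper. First, the distance from a posterior draw to the $r$-sparse vectors, measured by the bridge penalty, has expectation at most $(p-r)/\{\alpha(1-\alpha)\}$. Second, given the tuning parameters, the Hellinger distances $H_j$ between marginal posteriors and priors satisfy $\sum_jH_j^q\le C_\alpha r$ with $q=(2-\alpha)/(1-\alpha)$, and no smaller exponent is valid. Third, under any hyperprior on the tuning and nuisance parameters, equal-tailed credible intervals of level $1-\gamma$ select at most $r/(1-K_\alpha\gamma)$ variables when $\gamma<1/K_\alpha$. An excess of order $\gamma r$ is unavoidable in this class of likelihoods. For $\alpha=1/2$, 95% intervals select at most $6r$ variables. No bounds of these kinds hold for $\alpha\ge1$, including the Bayesian LASSO. A version of the second result holds for the horseshoe, Student $t$, and generalized double Pareto priors.

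**Keywords:** Bayesian Regularization; Bridge Regression; Credible Intervals; Heavy Tails; Representer Theorem; Variable Selection

## 1 Introduction

Suppose that $n$ responses follow the linear model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),$$

where $X$ is an $n\times p$ matrix of rank $r$, typically with $r=n<p$. The bridge estimator (Frank and Friedman, 1993) solves

$$\min_\beta\ \|y-X\beta\|_2^2+\lambda\sum_{j=1}^p|\beta_j|^\alpha .\tag{1}$$

For $0<\alpha<1$, its sparsity requires no statistical assumptions. Whatever $X$ and $y$ may be, the columns used by a minimizer are linearly independent, so there are at most $r$ of them (Rao and Kreutz-Delgado, 1999; Chen et al., 2010). The LASSO, $\alpha=1$, always has a solution with the same property (Tibshirani, 2013). Such statements are known as representer theorems (Boyer et al., 2019).

The Bayesian bridge (Polson et al., 2014; Mallick and Yi, 2018) turns the penalty in (1) into a generalized Gaussian (GG) prior. Mallick and Yi proposed it as a way to keep the merits of the bridge while attaching uncertainty to every coefficient. They selected variables by 95% credible intervals and reported parsimonious models, while their theory treats consistency for $p=o(n)$. This leaves two basic questions for $p>n$. Does the posterior inherit the sparsity of its mode? And what can it say about the many coefficients that the mode sets to zero?

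A posterior need not behave like its mode, as Castillo et al. (2015) showed for the contraction rate of the Bayesian LASSO. The positive results known to us bound the number of non-negligible coefficients asymptotically, assuming a sparse truth, a correctly specified model, a suitably tuned prior, and a regular design. See Bhattacharya et al. (2015), Song and Liang (2023), and, for the bridge, Ke and Fan (2021). Under those assumptions the bounds are of the order of the true sparsity. Without them they give no information.

The closest results in probability concern big jumps. A sufficiently large deviation of a sum of heavy-tailed variables is produced by one summand (Nagaev, 1969), and the other summands asymptotically retain their law (Armendáriz and Loulakis, 2011). Gantert et al. (2026) obtained a few-big-jumps principle for large deviations of sums of stretched-exponential vectors. A regression posterior calls for something different: a nonasymptotic statement for any number of linear constraints, with arbitrary coefficients and arbitrary right-hand sides.

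We answer both questions in this generality. A posterior draw is an $r$-sparse vector plus a remainder on the scale of the prior. Given the tuning parameters, all but $O(r)$ marginal posteriors are close to their priors. Credible intervals select $O(r)$ variables, and at a high enough level the selected columns are linearly independent, exactly as in (1). The mode has such properties for $\alpha\le1$, whereas the posterior has them if and only if $\alpha<1$.

Section 2 describes the model. Section 3 presents the results on posterior sparsity, and Section 4 those on variable selection. Sharpness is examined in Section 5. Section 6 treats other shrinkage priors and the group bridge, and Section 7 concludes. Proofs are collected in the appendices.

## 2 The Model

### 2.1 Bridge Posteriors

Fix $\alpha\in(0,1)$ and $\lambda_1,\dots,\lambda_p>0$. A *bridge posterior* is a probability measure

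$$\Pi(d\beta)\propto L(X\beta)\prod_{j=1}^p\pi_j(d\beta_j),\qquad \pi_j(db)\propto e^{-\lambda_j|b|^\alpha}db,\tag{2}$$

where $L\ge0$ is any measurable function for which the total mass is positive and finite. The data enter only through $L$. This covers linear models with any error density, generalized linear models, and the Cox partial likelihood.

A *hierarchical bridge posterior* is a mixture of measures (2) with the same $X$ and $\alpha$. It arises whenever the $\lambda_j$, the error variance, or other nuisance parameters receive a prior and the joint posterior is proper. The conditional GG prior of Mallick and Yi (2018) has $\lambda_j=\lambda\sigma^{-\alpha}$.

We write $E$ for posterior expectation and $P_0,E_0$ for prior probability and expectation. The columns of $X$ are $x_1,\dots,x_p$. The symbols $\phi$ and $\Phi$ denote the standard normal density and distribution function. Positive constants $c,C$ depend only on $\alpha$ (on the mixing law in Section 6.1) and may change from line to line. By rescaling the columns, we take $\lambda_j=1$ in the rest of this section and in the proofs.

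Two facts follow directly from (2).

**(P1)** For $A\subset\{1,\dots,p\}$, the marginal law of $\beta_A$ and its conditional law given $\beta_{A^c}$ are bridge posteriors with design $X_A$.

**(P2)** Conditional laws given $X\beta$ are the same under the posterior and the prior. Hence $\Pi$ is a mixture of *slices*. On a slice, $\beta_j=c_j+v_j'z$ with $z\in\mathbb R^{p-r}$, the $v_j$ span $\mathbb R^{p-r}$, and $z$ has density proportional to $\exp(-\sum_j|\beta_j|^\alpha)$.

### 2.2 Hierarchical Representation

For a random variance $\tau>0$, put $R(x)=-\log P_0(\tau>x)$ and consider the following conditions.

**(A1)** For some $K_0>1$, $P_0(\tau\le K_0x)\ge2P_0(\tau\le x)$ for all small $x>0$.

**(A2)** For some $\kappa\in(0,1)$, $R(x)\asymp x^\kappa$ as $x\to\infty$.

**Proposition 1.** *Let $\omega$ be the positive $(\alpha/2)$-stable variable with $E_0e^{-\omega b^2/2}=e^{-|b|^\alpha}$. The GG law is the mixture $b\mid\tau\sim N(0,\tau)$, where $\tau$ has the law of $1/\omega$ reweighted by $\omega^{-1/2}$. This law satisfies (A1), and (A2) with $\kappa=\alpha/(2-\alpha)$.*

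**Proof:** The representation is due to West (1987). The conditions are checked in Appendix A.

### 2.3 Conditional Distributions

Attach such a variance $\tau_j$ to each $\beta_j$. With $+$ denoting the pseudoinverse, define

$$M=\sum_i\tau_ix_ix_i',\qquad M_j=M-\tau_jx_jx_j',\qquad h_j=\tau_jx_j'M^+x_j .$$

Let $\nu_{a,t}$ be the law of $(b,\tau)$ whose density with respect to the prior is proportional to $e^{tb-ab^2/2}$.

**Proposition 2.** *The leverages $h_j$ lie in $[0,1]$ and sum to $r$. If $x_j$ is not in the span of the other columns, then $h_j=1$. Otherwise, the posterior law of $(\beta_j,\tau_j)$ given $X\beta$ and $(\tau_i)_{i\ne j}$ is $\nu_{a,t}$, where*

$$a=x_j'M_j^+x_j,\qquad t=x_j'M_j^+X\beta,\qquad\text{and}\qquad h_j=\frac{a\tau_j}{1+a\tau_j}.$$

**Proof:** See Appendix A. This leave-one-out algebra is familiar from sparse Bayesian learning (Tipping and Faul, 2003).

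## 3 Posterior Sparsity Under the Bayesian Bridge Model

Let $\|b\|_0$ be the number of nonzero entries of $b$, and define

$$D(\beta)=\min_{\|b\|_0\le r}\sum_{j=1}^p\lambda_j|\beta_j-b_j|^\alpha .$$

This is the sum of the $p-r$ smallest values of $\lambda_j|\beta_j|^\alpha$.

**Theorem 1.** *For every bridge posterior with $0<\alpha<1$ and every integer $m\ge1$,*

$$E\,D(\beta)\le\frac{p-r}{\alpha(1-\alpha)},\qquad \Pi\left\{D(\beta)>\frac{e(\sqrt{p-r}+2m)^2}{\alpha(1-\alpha)}\right\}\le e^{-m}.$$

**Proof:** See Appendix B.

Under the prior, $\lambda_j|\beta_j|^\alpha$ has mean $1/\alpha$. Thus, once the $r$ largest terms are removed, no data can raise the expected average of the rest above $1/(1-\alpha)$ times this value. The factor is 2 at the customary choice $\alpha=1/2$.

Theorem 1 also recovers the existence of an $r$-sparse solution of (1). Divide the objective by a temperature $T$ and form the corresponding posterior. The expected sum of the $p-r$ smallest $|\beta_j|^\alpha$ is then $O(T)$, while the posterior concentrates on the minimizers as $T\to0$.

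The next result describes the distribution of the individual coefficients. Let $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$, so that total variation distance is at most $\sqrt2H$. Let $H_j$ be the Hellinger distance between the marginal posterior of $\beta_j$ and $\pi_j$, and set

$$q=\frac{2-\alpha}{1-\alpha}.$$

**Theorem 2.** *For $0<\alpha<1$, there is a constant $C_\alpha$ such that every bridge posterior satisfies*

$$\sum_{j=1}^pH_j^q\le C_\alpha r .$$

**Corollary 1.** *A draw $\beta$ from any bridge posterior with $0<\alpha<1$ can be coupled with a prior draw $\tilde\beta$ so that*

$$E\|\beta-\tilde\beta\|_0\le Cp\,(r/p)^{1/q}.$$

**Proof:** Both results are proved in Appendix C.

Consequently, for all but $Cr\varepsilon^{-q}$ coefficients, every marginal posterior probability is within $\varepsilon$ of the prior probability. The credible intervals reported for these coefficients are essentially prior intervals. When $r=o(p)$, a posterior draw is a prior draw with a vanishing fraction of its entries changed.

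By convexity, Theorem 2 also holds for a hierarchical posterior if $\pi_j$ is replaced by its average over the posterior of $\lambda_j$. The data then inform most coefficients essentially only through the tuning parameters.

## 4 Variable Selection

Let

$$f_j=\min\{\Pi(\beta_j<0),\ \Pi(\beta_j>0)\}$$

be the local false sign rate (Stephens, 2017). The credible interval criterion used by Park and Casella (2008) and Mallick and Yi (2018) selects

$$S_\gamma=\{j:f_j<\gamma/2\}.$$

These are the variables whose equal-tailed interval of level $1-\gamma$ excludes zero, where the widest interval is used if quantiles are not unique.

**Theorem 3.** *For $0<\alpha<1$, there is $c_\alpha>0$ such that, for every hierarchical bridge posterior and every set $A$ of variables,*

$$\sum_{j\in A}f_j\ \ge\ c_\alpha\{|A|-\operatorname{rank}(X_A)\}.$$

Each linear dependence among the columns therefore leaves a fixed amount of uncertainty about signs, however strong the signal is.

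**Corollary 2.** *Let $K_\alpha=1/(2c_\alpha)$ and $0<\gamma<1$. Every hierarchical bridge posterior with $0<\alpha<1$ satisfies the following.*

*(a) If $\gamma<1/K_\alpha$, then $|S_\gamma|\le r/(1-K_\alpha\gamma)$.*

*(b) If $\gamma\le1/\{K_\alpha(r+1)\}$, then the selected columns are linearly independent.*

*(c) For every $\gamma$, $|S_\gamma|\le Cr(1-\gamma)^{-q}$.*

The constant $c_\alpha$ produced by our proof is very small, so (a) and (b) concern high credibility levels. A separate argument gives an explicit bound at the values used by Mallick and Yi.

**Proposition 3.** *For every hierarchical bridge posterior with $\alpha=1/2$, $|S_{0.05}|\le6r$.*

**Proof:** The three results are proved in Appendix D.

## 5 Sharpness

We use three examples, all with $\lambda_j=1$.

**Model 1:** There is one observation $y\sim N(\beta_1+\dots+\beta_p,1)$, with $p\ge2$. Here the GG prior has $\alpha\ge1$.

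**Model 2:** There are $r$ blocks of $m$ coefficients, so $p=rm$. The responses are independent and normal with variance $m$, and the mean of $y_i$ is the sum of block $i$. The observed values are $y_i=\delta m^{1/(2-\alpha)}$. This is the critical scale in Nagaev (1969).

**Model 3:** The design is block diagonal, and each block is the $(m-1)\times m$ first-difference matrix.

**Theorem 4.**

*(a) In Model 1, $\min_j\beta_j\to\infty$ in posterior probability as $y\to\infty$.*

*(b) In Model 2 with $0<\alpha<1$, there are $\delta,c,m_0>0$ depending only on $\alpha$ such that $\Pi(\beta_j>0)\ge\frac12+cm^{-1/q}$ for all $j$ and all $m\ge m_0$.*

*(c) In Model 3 with $0<\alpha<1$, $0<\gamma<1$, and $m=\lfloor2/\gamma\rfloor+1$, there is a bounded $L$ for which $|S_\gamma|=p\ge(1+\gamma/2)r$.*

**Proof:** See Appendix E.

In (a), $r=1$, yet $E\,D\to\infty$, every $H_j\to1$, and every $f_j\to0$. Thus Theorems 1–3 have no analogues for $\alpha\ge1$. In particular, the Bayesian LASSO can select arbitrarily many variables from one observation.

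In (b), every marginal is at total variation distance at least $c(r/p)^{1/q}$ from its prior. Hence the exponent and the order $r$ in Theorem 2, and the order in Corollary 1, cannot be improved. Part (c) shows that the excess of order $\gamma r$ in Corollary 2(a) is necessary for general likelihoods.

## 6 Extensions

### 6.1 Extension to Other Shrinkage Priors

Now let each $\pi_j$ in (2) be an arbitrary rescaling of one normal scale mixture $b\mid\tau\sim N(0,\tau)$, with $\tau>0$. Polynomial tails are covered by the following condition.

**(A3)** $P_0(\tau>x)$ is regularly varying at infinity with a negative index.

Conditions (A1) and (A3) hold for the Student $t$, the horseshoe (Carvalho et al., 2010), and the generalized double Pareto prior (Armagan et al., 2013).

**Theorem 5.** *Assume (A1). For every $X$ and every $L$ giving a proper posterior,*

$$\sum_jH_j^{2/(1-\kappa)}\le Cr\quad\text{under (A2)},\qquad \sum_j\frac{H_j^2}{\log(e/H_j)}\le Cr\quad\text{under (A3)},$$

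*where $C$ depends only on the law of $\tau$. Corollaries 1 and 2(c) hold with $q=2/(1-\kappa)$ under (A2). Under (A3) they hold with any $q>2$, with constants that also depend on $q$.*

**Proof:** See Appendix C.

For example, horseshoe credible intervals of a fixed level select $O(r)$ variables under any hyperprior on the global scale that gives a proper posterior.

### 6.2 Extension to the Group Bridge

Partition $\beta$ into $N>r$ groups $\beta_{(1)},\dots,\beta_{(N)}$, each of size at most $d$. Mallick and Yi (2018, Section 7.2) considered the prior proportional to $\prod_j\exp(-\lambda_j\|\beta_{(j)}\|_2^\alpha)$.

**Theorem 6.** *Under this prior with $0<\alpha<1$, for every $X$ and every $L$ giving a proper posterior, the sum of the $N-r$ smallest values of $\lambda_j\|\beta_{(j)}\|_2^\alpha$ has posterior mean at most $d(N-r)/\{\alpha(1-\alpha)\}$.*

**Proof:** See Appendix B.

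## 7 Conclusion and Discussion

For $0<\alpha<1$, the rank of the design limits the Bayesian bridge posterior much as it limits the classical estimator. It controls how many coefficients can lie far beyond the scale of the prior, how many marginals can move appreciably, and how many signs can be determined. By (P1), each bound also applies to any subset of the columns, with the rank of that subset in place of $r$.

The results are informative only when $r<p$, and they do not assert that the selected variables are the correct ones. We do not claim that $c_\alpha$, $C_\alpha$, or the factor 6 is optimal. The likelihood in Theorem 4(c) is not normal, and we do not know whether the normal likelihood admits the exact bound $|S_\gamma|\le r$ at a level independent of $r$.

## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The function $e^{-\omega b^2/2}$ is $(2\pi/\omega)^{1/2}$ times the $N(0,1/\omega)$ density, which gives the representation. Since $P_0(\omega>u)\sim cu^{-\alpha/2}$ as $u\to\infty$ (Feller, 1971, XIII.6),

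$$P_0(\tau\le x)\propto E_0[\omega^{-1/2};\,\omega\ge1/x]\asymp x^{(1+\alpha)/2}\qquad(x\to0).$$

This implies (A1).

For (A2), note that $-\log P_0(|b|>u)\sim u^\alpha$. Put $u=x^{1/(2-\alpha)}$, so that $u^\alpha=u^2/x=x^\kappa$. The inequalities

$$P_0(|b|>u)\ge2\Phi(-u/\sqrt x)\,P_0(\tau>x),\qquad P_0(|b|>4u)\le P_0(\tau>x)+2e^{-8x^\kappa}$$

give $\frac12+o(1)\le R(x)/x^\kappa\le4^\alpha+o(1)$. ∎

**Proof of Proposition 2.** The $h_j$ are the diagonal entries of the orthogonal projection onto the row space of $X\operatorname{diag}(\sqrt{\tau_i})$, which has dimension $r$. If $x_j$ is not in the span of the other columns, this space contains the $j$th unit vector, so $h_j=1$.

Otherwise $M_j$ is invertible on the column space of $X$. Under the prior, given $\beta_j$ and all the variances, $X\beta\sim N(x_j\beta_j,M_j)$ on that space. As a function of $(\beta_j,\tau_j)$, this density is proportional to $e^{t\beta_j-a\beta_j^2/2}$. Bayes' formula gives the stated conditional law under the prior. Reweighting by $L(X\beta)$ does not change it. The expression for $h_j$ is the Sherman–Morrison formula. ∎

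This proof applies to any mixing law on $(0,\infty)$.

## Appendix B: Proofs of Theorems 1 and 6

We integrate by parts in the logarithmic barrier metric. The formulas for differentiating its leverages are standard in interior point methods (Vaidya, 1996).

**Lemma 1.** *Let $\rho_j=c_j+v_j'z$ for $j=1,\dots,N$, where the $v_j$ span $\mathbb R^k$, $k\ge1$, and $\Omega=\{z:\text{all }\rho_j>0\}$ is nonempty. Let $z$ have density proportional to $e^{-U}$ on $\Omega$, where*

$$U=\sum_j\{\rho_j^\alpha-(d_j-1)\log\rho_j\},\qquad 1\le d_j\le d.$$

*If $D$ is the sum of the $k$ smallest $\rho_j^\alpha$, then $\alpha(1-\alpha)ED\le dk$. If $d=1$, then also $E\{\alpha(1-\alpha)D\}^m\le(\sqrt k+2m)^{2m}$ for all integers $m\ge1$.*

**Proof.** Define

$$b_j=v_j/\rho_j,\qquad P=\Big(\sum_jb_jb_j'\Big)^{-1},\qquad\Gamma_{ij}=b_i'Pb_j,\qquad\ell_j=\Gamma_{jj},$$

and write $\|\xi\|_P^2=\xi'P\xi$. The matrix $\Gamma$ is an orthogonal projection of rank $k$. Therefore

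$$0\le\ell_j\le1,\qquad\sum_j\ell_j=k,\qquad\sum_i\Gamma_{ij}^2=\ell_j,\qquad\Big\|\sum_je_jb_j\Big\|_P\le\|e\|_2\quad(e\in\mathbb R^N).\tag{3}$$

The derivative of $P$ in direction $\xi$ is $2\sum_j(b_j'\xi)Pb_jb_j'P$. Hence $\operatorname{div}P=2Pw$, where $w=\sum_j\ell_jb_j$ satisfies $\|w\|_P\le\sqrt k$. Also, by (3),

$$V:=-\operatorname{tr}(P\nabla^2U)=\sum_j\ell_j\{\alpha(1-\alpha)\rho_j^\alpha-(d_j-1)\}\ge\alpha(1-\alpha)D-(d-1)k.\tag{4}$$

For $F\in C_c^1(\Omega)$, the divergence of $F^2e^{-U}P\nabla U$ integrates to zero. Expanding it and completing the square,

$$\begin{aligned}E[F^2V]&=E\big[2(Fw+\nabla F)'P(F\nabla U)-\|F\nabla U\|_P^2\big]\\&\le E\|Fw+\nabla F\|_P^2\le E\big(\sqrt k\,|F|+\|\nabla F\|_P\big)^2.\end{aligned}\tag{5}$$

Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$, and put $\chi_T=\prod_j\chi(T^{-1}\log\rho_j)$. This function has compact support in $\Omega$. As $T\to\infty$, it tends to 1 pointwise, and $\|\nabla\chi_T\|_P\to0$ uniformly by (3). Since $V$ is bounded below, (5) and Fatou's lemma give $EV\le k$. With (4), this proves the first claim.

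Now let $d=1$ and $u_j=\alpha(1-\alpha)\rho_j^\alpha$, so that $V=\sum_j\ell_ju_j>0$. We have $\nabla u_j=\alpha u_jb_j$ and $\nabla\ell_j=-2\ell_jb_j+2\sum_i\Gamma_{ij}^2b_i$. Thus

$$\nabla V=\sum_ie_ib_i,\qquad e_i=(\alpha-2)\ell_iu_i+2\sum_j\Gamma_{ij}^2u_j .$$

By (3), $\|\nabla V\|_P\le\|e\|_1\le4V$. If $EV^m<\infty$, then (5) with $F=\chi_TV^{m/2}$ gives, as $T\to\infty$,

$$EV^{m+1}\le(\sqrt k+2m)^2EV^m .$$

Induction from $m=0$ and (4) complete the proof. ∎

**Proof of Theorem 1.** The case $p=r$ is trivial. Otherwise, condition on $X\beta$ and on the signs of all coefficients. By (P2), Lemma 1 applies to $\rho_j=|\beta_j|$ with $k=p-r$ and $d=1$. Average its conclusions, and apply Markov's inequality to the $m$th moment. ∎

**Proof of Theorem 6.** Condition on the directions $\beta_{(j)}/\|\beta_{(j)}\|_2$. Under the prior, the radii $\rho_j$ are then independent with densities proportional to $\rho^{d_j-1}e^{-\rho^\alpha}$, where $d_j$ is the group size. Moreover $X\beta=\tilde X\rho$ for a matrix $\tilde X$ of rank at most $r$. Append rows to make its rank exactly $r$. The likelihood is still a function of $\tilde X\rho$. Condition on $\tilde X\rho$ and apply Lemma 1 with $k=N-r$. ∎

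## Appendix C: Proofs of Theorems 2 and 5 and Corollary 1

The key fact is that a heavy-tailed prior cannot be moved without raising the expected leverage.

**Lemma 2.** *Assume (A1). For $a>0$ and $t\in\mathbb R$, let $\eta$ be the mean of $h=a\tau/(1+a\tau)$ under $\nu=\nu_{a,t}$. Let $H$ be the Hellinger distance between the laws of $b$ under $\nu$ and under the prior. Then, uniformly in $a$ and $t$,*

$$H^2\le C\eta^{1-\kappa}\quad\text{under (A2)},\qquad H^2\le C\eta\log(e/\eta)\quad\text{under (A3)}.$$

**Proof.** Put $\zeta=t^2/(2a)$ and $\Lambda=E_0e^{tb-ab^2/2}$. Integrating out $b$ shows that the law of $\tau$ under $\nu$ has density $\Lambda^{-1}(1-h)^{1/2}e^{\zeta h}$ with respect to its prior.

*Step 1: reduction to small $a$.* The mean $\eta$ increases with $\zeta$, because its derivative is a variance. Thus

$$\eta\ge\eta_0(a):=\frac{E_0[h(1-h)^{1/2}]}{E_0[(1-h)^{1/2}]}.$$

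The function $\eta_0$ is positive and continuous. For large $a$, (A1) gives

$$E_0[(1-h)^{1/2};h\le\tfrac12]\le P_0(\tau\le1/a)\le P_0(1/a<\tau\le K_0/a)\le\sqrt{1+K_0}\,E_0[(1-h)^{1/2};h>\tfrac12].$$

So $\eta_0$ is bounded away from zero on $[a_0,\infty)$ for every $a_0>0$. Since $H\le1$, we may assume that $a$ is below a small constant and that $\eta\le1/8$.

*Step 2: bounds on $a$ and $\zeta$.* Under (A2) or (A3), there is $K_1$ with $P_0(\tau>K_1x)\le\frac12P_0(\tau>x)$ for large $x$. Hence

$$P_0(h>\tfrac12)\le2P_0(1/a<\tau\le K_1/a)\le CE_0[(1-h)^{1/2};h>\tfrac12].\tag{6}$$

Splitting $E_0h$ at $h=1/2$ and using (6), we obtain

$$aE_0\frac{\tau}{1+\tau}\le E_0h\le CE_0[h(1-h)^{1/2}]\le C\eta.\tag{7}$$

Markov's inequality gives $\nu(h\le1/4)\ge1/2$, so $\Lambda\le2e^{\zeta/4}$. On the other hand, (6) gives $\Lambda\ge ce^{\zeta/2}P_0(\tau>1/a)$. For small $a$ it follows that

$$\zeta\le5R(1/a).\tag{8}$$

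*Step 3: a bound on $H$.* By the symmetry of the prior,

$$1-H^2=\Lambda^{-1/2}E_0e^{tb/2-ab^2/4}\ge\Lambda^{-1/2}E_0e^{-ab^2/2}\ge\Lambda^{-1/2}(1-E_0h).$$

For $\delta\in(0,1]$, put $I_\delta=\zeta E_0[he^{\zeta h};h\le\delta]$. Markov's inequality and $e^x\le1+xe^x$ give

$$\Lambda(1-\eta/\delta)\le\Lambda\,\nu(h\le\delta)\le1+I_\delta .$$

Therefore $\Lambda^{-1/2}\ge\min(1,\Lambda^{-1})\ge1-\eta/\delta-I_\delta$. With (7),

$$H^2\le C\eta+\eta/\delta+I_\delta.\tag{9}$$

*Step 4: conclusion under (A2).* By (8), $\zeta\le Ca^{-\kappa}$. If $h\le\delta\le1/2$, then $h\le a\tau\le2\delta$, so $\zeta h\le C(2\delta)^{1-\kappa}\tau^\kappa$. Fix $\delta$ so small that $E_0[\tau\exp\{C(2\delta)^{1-\kappa}\tau^\kappa\}]<\infty$. Then (7) gives

$$I_\delta\le C\zeta a\le Ca^{1-\kappa}\le C\eta^{1-\kappa},$$

and (9) proves the claim.

*Step 5: conclusion under (A3).* Now (8) gives $\zeta\le C_1\log(1/a)$. Choose $\varepsilon\in(0,1/2)$ with $E_0\tau^{2\varepsilon}<\infty$, so that $E_0h\le Ca^{2\varepsilon}$.

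If $\eta\ge a^\varepsilon$, take $\delta=\min\{1,\varepsilon/(2C_1)\}$. Then $I_\delta\le Ca^{3\varepsilon/2}\log(1/a)\le C\eta$.

If $\eta<a^\varepsilon$, then $\zeta\le C\log(1/\eta)$. Take $\delta=1/(1+\zeta)$, for which $I_\delta\le e\zeta E_0h\le C\zeta\eta$. In both cases (9) proves the claim. ∎

**Proof of Theorem 2.** Write $\bar h_j=Eh_j$. Suppose that $x_j$ is nonzero and lies in the span of the other columns. By Proposition 2, the posterior of $(\beta_j,\tau_j)$ is a mixture of laws $\nu_{a,t}$, and the mean of $\eta$ over this mixture is $\bar h_j$. Convexity of $H^2$, Lemma 2, and Jensen's inequality give

$$H_j^2\le C\bar h_j^{\,1-\kappa}.$$

This bound also holds for the remaining columns, since they have $H_j=0$ or $\bar h_j=1$. Raise it to the power $1/(1-\kappa)$ and sum, using $\sum_j\bar h_j=r$. For the bridge prior, $2/(1-\kappa)=q$. ∎

**Proof of Corollary 1.** Let $j$ be the first index minimizing $H_j$. By Theorem 2, a maximal coupling of $\beta_j$ with $\tilde\beta_j\sim\pi_j$ disagrees with probability at most $C(r/p)^{1/q}$.

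Given $\beta_j$, the other coefficients follow a bridge posterior whose design has rank at most $r$, by (P1). Couple them with their prior recursively. All choices are explicit functions of the densities and hence measurable. The remaining entries of $\tilde\beta$ have the prior law whatever the value of $(\beta_j,\tilde\beta_j)$, so $\tilde\beta$ is a prior draw. Since $q>2$, the expected number of disagreements is at most

$$C\sum_{m=1}^p(r/m)^{1/q}\le2Cp\,(r/p)^{1/q}.\qquad∎$$

**Proof of Theorem 5.** Under (A2), the proof of Theorem 2 applies unchanged. Under (A3), the same argument gives $H_j^2\le C\bar h_j\log(e/\bar h_j)$. In particular $\bar h_j\ge cH_j^4$, and so $H_j^2\le C\bar h_j\log(e/H_j)$. Summing proves the second bound, which implies $\sum_jH_j^q\le C_qr$ for each $q>2$. The proofs of Corollaries 1 and 2(c) use only such a bound, (P1), and the symmetry of the priors. ∎

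## Appendix D: Proofs for Section 4

**Proof of Theorem 3.** Each $f_j$ is a concave function of the posterior. By (P1) and (P2), it therefore suffices to prove $\sum_jf_j\ge c_\alpha k$ on a single slice $\beta_j=c_j+v_j'z$, with $z\in\mathbb R^k$ and $k\ge1$. Discard the indices with $v_j=0$.

As in Polson et al. (2014), introduce independent stable variables $\omega_j$ from Proposition 1, and give $(z,\omega)$ the joint law proportional to

$$\exp\Big(-\frac12\sum_j\omega_j\beta_j^2\Big)\,dz\,P_0(d\omega).$$

Given $\omega$, the vector $z$ is normal with precision $G=\sum_j\omega_jv_jv_j'$. Thus $\beta_j\mid\omega\sim N(\mu_j,s_j^2)$ with $s_j^2=v_j'G^{-1}v_j$. Put $w_j=|\mu_j|/s_j$. Since $f_j\ge E\Phi(-w_j)$, it is enough to show that

$$E\sum_j\Phi(-w_j)\ge c_\alpha k.\tag{10}$$

*Step 1: many coefficients are close to zero.* Let $g=\sum_j\omega_j\beta_jv_j=G(z-E[z\mid\omega])$. Then $E[g'G^{-1}g]=k$. We bound the same expectation from below by conditioning on $z$ instead.

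Almost surely all $\beta_j\ne0$. Given $z$, the $\omega_j$ are independent, with Laplace transforms $\theta\mapsto\exp\{|\beta_j|^\alpha-(\beta_j^2+2\theta)^{\alpha/2}\}$. Their first three cumulants are

$$\bar\omega_j=\alpha|\beta_j|^{\alpha-2},\qquad(2-\alpha)\bar\omega_j/\beta_j^2,\qquad(2-\alpha)(4-\alpha)\bar\omega_j/\beta_j^4 .$$

Define $\bar G=\sum_j\bar\omega_jv_jv_j'$, $\bar s_j^2=v_j'\bar G^{-1}v_j$, and $\bar\ell_j=\bar\omega_j\bar s_j^2$. The $\bar\ell_j$ lie in $[0,1]$ and sum to $k$. Set

$$B^2=\frac{2(2-\alpha)(4-\alpha)}{1-\alpha},\qquad J=\{j:|\beta_j|>B\bar s_j\},\qquad u=\bar G^{-1}\sum_{j\in J}(\omega_j-\bar\omega_j)\beta_jv_j .$$

By conditional independence,

$$E[g'u\mid z]=E[u'\bar Gu\mid z]=(2-\alpha)\sum_{j\in J}\bar\ell_j,$$

$$E[u'(G-\bar G)u\mid z]=(2-\alpha)(4-\alpha)\sum_{j\in J}\bar\ell_j\frac{\bar s_j^2}{\beta_j^2}\le\frac{1-\alpha}2\sum_{j\in J}\bar\ell_j .$$

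Since $g'G^{-1}g\ge2g'u-u'Gu$, we obtain $k\ge\frac{3-\alpha}2E\sum_{j\in J}\bar\ell_j$. Equivalently,

$$E\sum_{j\notin J}\bar\ell_j\ge\frac{1-\alpha}{3-\alpha}\,k.\tag{11}$$

*Step 2: passing from $\bar s_j$ to $s_j$.* The quantity $s_j^{-2}=\min\{\xi'G\xi:v_j'\xi=1\}$ is concave in $\omega$, so $E[s_j^{-2}\mid z]\le\bar s_j^{-2}$. By Markov's inequality, $\bar s_j\le2s_j$ with conditional probability at least $3/4$. On that event, for $j\notin J$,

$$\bar\ell_j\le Y_j:=\min\{1,4s_j^2|\beta_j|^{\alpha-2}\}\,1\{|\beta_j|\le2Bs_j\}.$$

Hence (11) gives

$$E\sum_jY_j\ge(1-\alpha)k/4.\tag{12}$$

*Step 3: comparison with sign errors.* We claim that for each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $\alpha$, such that

$$E[Y_j\mid\omega]\le C_\varepsilon\Phi(-w_j)+\varepsilon s_j^\alpha(1+w_j)^{\alpha-2}.\tag{13}$$

Drop the subscript. The event $|\beta|\le s/(1+w)$ has conditional probability at most $2e\phi(w)/(1+w)\le2e\Phi(-w)$, by the usual lower bound on Mills' ratio. Off this event, $Y\le4s^\alpha(1+w)^{2-\alpha}$. Also, $Y>0$ with conditional probability at most $\Phi(2B-w)$. Thus

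$$E[Y\mid\omega]\le2e\Phi(-w)+4s^\alpha(1+w)^{2-\alpha}\Phi(2B-w).$$

Choose $w_0$ so that $4(1+w)^{4-2\alpha}\Phi(2B-w)\le\varepsilon$ for $w>w_0$. This proves (13) for $w>w_0$. For $w\le w_0$, use $Y\le1\le\Phi(-w)/\Phi(-w_0)$.

*Step 4: the remainder in (13).* For measurable $F\ge0$, the stable law satisfies the classical size-bias identity

$$E_0[\omega F(\omega)]=c_*\int_0^\infty x^{-\alpha/2}E_0F(\omega+x)\,dx,\qquad c_*=\frac{\alpha2^{\alpha/2-1}}{\Gamma(1-\alpha/2)}.$$

It follows by comparing both sides for $F(\omega)=e^{-\theta\omega}$.

The marginal law of the vector $\omega$ has density proportional to $Z(\omega)=\int\exp(-\frac12\sum_i\omega_i\beta_i^2)\,dz$ with respect to $P_0$. Increasing $\omega_j$ by $x$ divides $s_j^2$ by $1+xs_j^2$ and multiplies $Z$ by

$$E[e^{-x\beta_j^2/2}\mid\omega]=(1+xs_j^2)^{-1/2}\exp\Big\{-\frac{x\mu_j^2}{2(1+xs_j^2)}\Big\}.$$

Apply the identity in the variable $\omega_j$ to $F=s_j^2Z$, and substitute $\theta=xs_j^2$. This gives

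$$E[\omega_js_j^2]=c_*E\left[s_j^\alpha\int_0^\infty\frac{\theta^{-\alpha/2}}{(1+\theta)^{3/2}}\exp\Big\{-\frac{w_j^2\theta}{2(1+\theta)}\Big\}d\theta\right]\ge cE[s_j^\alpha(1+w_j)^{\alpha-2}],$$

where the last step keeps only $\theta\le(1+w_j)^{-2}$. Since $\sum_j\omega_js_j^2=k$,

$$E\sum_js_j^\alpha(1+w_j)^{\alpha-2}\le Ck.\tag{14}$$

Combining (12)–(14),

$$(1-\alpha)k/4\le C_\varepsilon E\sum_j\Phi(-w_j)+\varepsilon Ck .$$

Taking $\varepsilon=(1-\alpha)/(8C)$ proves (10). ∎

**Proof of Corollary 2.** Theorem 3 with $A=S_\gamma$ gives $\gamma|S_\gamma|/2\ge c_\alpha(|S_\gamma|-r)$, which is (a).

If the selected columns were dependent, they would contain a dependent set $A$ of size at most $r+1$. Then $c_\alpha\le\sum_{j\in A}f_j<(r+1)\gamma/2$, contrary to the hypothesis of (b).

For (c), the symmetry of the prior and Theorem 2 give $\sum_j|\Pi(\beta_j>0)-\frac12|^q\le Cr$ for a bridge posterior. By convexity, this also holds for mixtures. Each selected variable contributes at least $\{(1-\gamma)/2\}^q$. ∎

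**Proof of Proposition 3.** Let $\delta=0.3187$ and

$$\psi(f)=1-2f-(4/9)^{3/5}(16f)^{2/5}.$$

Let $f$ be the local false sign rate under $\nu=\nu_{a,t}$, and let $\eta$ be as in Lemma 2. We show that $\eta\ge\delta\psi(f)$. This is trivial for $t=0$, so by symmetry assume $a,t>0$. The density $g(b)\propto\exp(-|b|^{1/2}+tb-ab^2/2)$ satisfies, for $b>0$,

$$\tfrac35\log g(9b/4)+\tfrac25\log g(-b/16)-\log g(b)=\tfrac{13}{40}tb-\tfrac{261}{256}ab^2 .$$

The right side is nonnegative for $b\le b_0:=\delta t/a$. Hölder's inequality therefore gives

$$\nu(0<b\le b_0)\le(4/9)^{3/5}(16f)^{2/5}.$$

Given $\tau$, the mean of $b$ is $ht/a$. Since $g(b)\ge g(-b)$ for $b>0$,

$$\frac ta\,\eta=\int_0^\infty b\{g(b)-g(-b)\}\,db\ge b_0\{\nu(b>b_0)-f\}\ge b_0\psi(f),$$

as claimed.

Now average over the conditioning in Proposition 2 and over the hyperparameters. The mean of $f$ is at most $f_j$, and $\psi$ is convex and decreasing, so $Eh_j\ge\delta\psi(f_j)$. This also holds for columns with $h_j=1$. Since $\psi(0.025)>0.5238$, each selected variable has $Eh_j>0.3187\times0.5238>1/6$. Finally, $\sum_jEh_j=r$. ∎

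## Appendix E: Proof of Theorem 4

**(a)** The posterior of $S=\sum_j\beta_j$ is proportional to $e^{ys-s^2/2}P_0(S\in ds)$. Its support is unbounded above, so $S\to\infty$ in probability as $y\to\infty$.

Given $S=s>0$, the vector $u=\beta/s$ has density proportional to $\exp(-s^\alpha\sum_j|u_j|^\alpha)$ on the hyperplane $\sum_ju_j=1$. Let $s\to\infty$. For $\alpha>1$, this law concentrates at the unique minimizer $(1/p,\dots,1/p)$. For $\alpha=1$, the function $\exp\{-s(\|u\|_1-1)\}$ decreases to the indicator of the simplex, so the law tends to the uniform distribution there. In both limits all coordinates are positive almost surely, which proves (a).

**(b)** The blocks are independent, so take $r=1$. Choose $\varepsilon>0$ with $\mu:=E_0[\tau e^{\varepsilon\tau^\kappa}]<\infty$, and let $\tau_0$ be the prior median of $\tau$. Let $\mathcal G$ be the event that $\sum_j\tau_j\le2\mu m$ and at least $m/4$ of the $\tau_j$ exceed $\tau_0$.

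For $\theta=\varepsilon m^{\kappa-1}$ we have $E_0[e^{\theta\tau};\tau\le m]\le1+\theta\mu$. Hence

$$P_0\Big(\sum_j\tau_j>2\mu m\Big)\le mP_0(\tau>m)+e^{-\varepsilon\mu m^\kappa}.$$

With (A2) and Hoeffding's inequality, this gives $P_0(\mathcal G^c)\le e^{-c_1m^\kappa}$ for some $c_1>0$ and all large $m$.

Put $W=m+\sum_j\tau_j$. The posterior reweights the prior of the variances by $W^{-1/2}e^{-y^2/(2W)}$. This weight is at most $m^{-1/2}$ everywhere, and at least $cm^{-1/2}e^{-\delta^2m^\kappa/2}$ on $\mathcal G$. With $\delta^2=c_1$, it follows that $\Pi(\mathcal G)\to1$.

Given the variances, $\beta_j$ is normal with mean $\tau_jy/W$ and variance at most $\tau_j$. It is therefore positive with probability at least $\Phi(\sqrt{\tau_j}\,y/W)\ge1/2$. On $\mathcal G$ we have $y/W\ge cm^{-1/q}$, so this probability is at least $\frac12+cm^{-1/q}$ for a quarter of the indices. Averaging over $j$ and using exchangeability proves (b).

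**(c)** Consider one block, and note that $m\ge3$ and $1/m<\gamma/2$. Its slices are the lines $\beta_j=c_j+z$, $z\in\mathbb R$. If $c_1=c_2=0$ and the other $c_j$ are positive, the density of $z$ is proportional to

$$e^{-2|z|^\alpha}\prod_{j\ge3}\exp(c_j^\alpha-|c_j+z|^\alpha).$$

Each factor in the product is bounded for fixed $c_j$, is always at most $e^{|z|^\alpha}$, and tends to 1 as $c_j\to\infty$. Send $c_m,c_{m-1},\dots,c_3$ to infinity in turn. By dominated convergence, the iterated limit in total variation is the symmetric law with density proportional to $e^{-2|z|^\alpha}$.

Fix $0<\varepsilon<\gamma/2-1/m$. There is thus a slice on which $\beta_1$ and $\beta_2$ are negative with probability less than $\frac12+\varepsilon$, and each other coefficient is negative with probability less than $\varepsilon$. By continuity, the same holds for all values of $X\beta$ in a small ball $B_1$. Cyclic shifts of the coordinates give corresponding balls $B_2,\dots,B_m$. Let

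$$L=\sum_{i=1}^m\frac{1_{B_i}}{P_0(X\beta\in B_i)}.$$

The posterior is the equally weighted mixture of the prior conditioned on the events $X\beta\in B_i$. Each coefficient belongs to the distinguished pair in two of them, so $\Pi(\beta_j<0)<1/m+\varepsilon<\gamma/2$.

Taking the product of these functions over the blocks, all $p=rm/(m-1)\ge(1+\gamma/2)r$ variables are selected. ∎
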